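\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{assum}{\textit{Assumption}}
\newtheorem{prop}{\textit{Proposition}}
\newtheorem{coro}{\textit{Corollary}}

\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\title{Bayes factors for ODE solvers: a short proof of the order of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Bayesian model defined through an ODE is usually fitted with a numerical solver in place of the exact solution. Capistr\'an, Christen and Donnet showed that the Bayes factor between the exact and the numerical model tends to 1 as fast as $h^p$, where $h$ is the step size and $p$ the order of the solver. We prove this by completing a square and applying Jensen's inequality once. The argument needs no Taylor expansion, no derivative of the likelihood, no bound on the residuals and no lower bound on the numerical marginal likelihood. It also gives an explicit bound for a fixed step size, which is attained, and the coefficient of $h^p$ whenever the solver error has a leading term. Two small examples show how the original statement has to be read.
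\end{abstract}

KEYWORDS: Bayes Factors; Inverse Problems; ODE Solvers; Marginal Likelihood; Jensen's Inequality.

\section{Introduction}\label{sec:intro}

\subsection{Context and issues}

Replacing the solution of a differential equation by the output of a solver changes the statistical model. Much of the literature measures this change by a distance between posterior distributions \citep{Stuart2010,Sprungk2020,CvetkovicLie2025}. \citet{CCD2013}, hereafter CCD, proposed to measure it by the Bayes factor, the ratio of the exact marginal likelihood $P_\bY(\by)$ to the numerical one $P^h_\bY(\by)$. Their main result (Proposition~3 of the 2013 preprint) concerns a solver with global error $O(h^p)$ and a differentiable observation function. It states that
\begin{equation}\label{eq:ccd}
\frac{P_\bY(\by)}{P^h_\bY(\by)} \simeq 1 + B(\by)h^p
\end{equation}
for a constant $B(\by)$ independent of $h$.

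\medskip
The proofs we know estimate the difference of the two likelihoods, integrate it, and then pass to a ratio. We work with the ratio from the start. A positive number is $1+O(h^p)$ exactly when its powers $\pm h^{-p}$ stay bounded. Jensen's inequality moves these powers inside the integral, and a power of a Gaussian likelihood ratio can be written down exactly. That is the whole proof.

\medskip
Statement (\ref{eq:ccd}) has two readings, and we treat both. The first is that the Bayes factor equals $1+O(h^p)$. This is what CCD announce in their abstract and what their proof addresses. The second is an expansion with remainder $o(h^p)$. It holds when the solver error has a leading term, as it does for Euler and Runge--Kutta methods on smooth problems, and it can fail otherwise. Both readings need some uniformity in the parameter, which CCD use when they integrate an $O(h^p)$ term. We state it explicitly, in a form that includes their setting.

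\subsection{Notation}

Let $X_\theta$ solve
$$
\frac{dX_\theta}{dt}=F(X_\theta,t,\theta), \qquad X_\theta(t_0)=X_0, \qquad \theta\in\Theta,
$$
and let $X^h_\theta$ be the output of a solver with step size $h$. Limits are taken as $h\to0$ through the steps allowed for the solver. The exact model for the data $\by=(y_1,\dots,y_n)$ is
$$
y_i=f(X_\theta(t_i))+\varepsilon_i, \qquad \varepsilon_i\sim_{i.i.d.}\mathcal N(0,\sigma^2), \qquad\qquad (\M)
$$
and the numerical model $(\M_h)$ has $X^h_\theta$ in place of $X_\theta$. Both use the same prior $\pi$ for $\phi=(\theta,\sigma)$. A known $\sigma$ corresponds to a point mass. All functions of $\phi$ are taken to be measurable.

\medskip
Define the residual $r$ and the observed solver error $D_h$, both vectors of $\R^n$, by
$$
r_i=y_i-f(X_\theta(t_i)), \qquad D_{h,i}=f(X^h_\theta(t_i))-f(X_\theta(t_i)).
$$
With $\kappa=(2\pi\sigma^2)^{-n/2}$ and the Euclidean norm, the two likelihoods are
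$$
L=\kappa\exp\left\{-\frac{\|r\|^2}{2\sigma^2}\right\}, \qquad
L_h=\kappa\exp\left\{-\frac{\|r-D_h\|^2}{2\sigma^2}\right\}.
$$
We write
$$
R_h=\frac{L_h}{L}, \qquad Z=P_\bY(\by)=\int L\,d\pi, \qquad Z_h=P^h_\bY(\by)=\int L_h\,d\pi .
$$
Expectations under the exact posterior are $E[g\,|\,\by]=Z^{-1}\int gL\,d\pi$. In particular $E[R_h\,|\,\by]=Z_h/Z$.

\medskip
Section~\ref{sec:solvers} states what we ask of the solver, and Section~\ref{sec:earlier} reviews the earlier proofs. The main result is proved in Section~\ref{sec:bf}. Examples follow in Section~\ref{sec:examples} and a discussion in Section~\ref{sec:discussion}.

\section{ODE solvers and the error seen by the likelihood}\label{sec:solvers}

The solver enters the likelihood only through $D_h$, so we phrase the hypothesis in those terms.

\begin{assum}\label{assum}
There are a function $K(\theta)$ and a number $c>0$ such that $\|D_h\|\le K(\theta)h^p$ for all $\theta$ and $h$, and
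$$
M=\int G\,d\pi<\infty, \qquad\text{where}\qquad G=\kappa\exp\left\{\frac{c^2K(\theta)^2}{\sigma^2}\right\}.
$$
\end{assum}

Since $L$ and $L_h$ are positive and at most $\kappa\le G$, both $Z$ and $Z_h$ then lie in $(0,M]$.

\medskip
The first half of the assumption is what the hypotheses of CCD provide. If $X^h_\theta(t_i)-X_\theta(t_i)=O(h^p)$ and $f$ is differentiable at $X_\theta(t_i)$, then $D_h=O(h^p)$ for each $\theta$. The steps that place the observation times on the grid form a sequence tending to $0$, so $K(\theta)=\sup_h h^{-p}\|D_h\|$ is finite.

\medskip
The second half is the uniformity. Section~\ref{sec:ex1} shows that it cannot simply be dropped. It holds in the following cases.

\medskip
$\bullet$ \emph{The setting of CCD.} Suppose that the global error is at most $Ch^p$ uniformly in $\theta$, that $f$ has a bounded derivative and that $\sigma\ge\sigma_0>0$. Then we may take $K=\sqrt n\,C\sup\|\nabla f\|$, and $G$ is bounded. CCD's proof invokes the error control of their Proposition~2, which is stated for a bounded derivative and a compact range of $(\theta,\sigma)$. Their journal version also assumes compactness, as reported by \citet{CCM2016}. We do not need $\Theta$ to be compact.

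\medskip
$\bullet$ \emph{The conjugate prior for the noise.} If $K$ is constant and $\sigma^{-2}$ has a Gamma prior with rate $\beta$, then $M<\infty$ as soon as $c^2K^2<\beta$.

\medskip
For the second reading of (\ref{eq:ccd}), we say that the solver error \emph{has a leading term} if the limits
\begin{equation}\label{eq:lead}
v_i(\theta)=\lim_{h\to0}h^{-p}\left(X^h_\theta(t_i)-X_\theta(t_i)\right), \qquad i=1,\dots,n,
\end{equation}
exist for each $\theta$. They need not be uniform in $\theta$. This is the usual situation. For a fixed step Runge--Kutta method of order $p$, Euler's method included, and $F(\cdot,\cdot,\theta)$ of class $C^\infty$ near the exact trajectory, the error at a grid point $t$ has the form $h^pv(t,\theta)+O(h^{p+1})$ \citep[Section II.8]{HNW1993}. We quote this fact only to show that (\ref{eq:lead}) covers the standard solvers. It is not used in the proofs.

\section{Earlier results on the error control of the marginal likelihood}\label{sec:earlier}

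We know three routes to the rate $h^p$.

\medskip
$\bullet$ CCD expand $f$ and then the exponential in $R_h$. They integrate the resulting estimate of $R_h-1$ and take a reciprocal. The remainders have to be controlled uniformly in $\phi$. \citet{CCM2016} extend this calculation to correlated data and to PDEs.

\medskip
$\bullet$ The stability theory of \citet{Stuart2010} bounds $|Z_h-Z|$ by the integrated difference of the log-likelihoods. Factoring the difference of squares then calls for bounds or moments of the residuals. See \citet[Remark 4 and Theorem 5]{Sprungk2020}, \citet[Proposition 3.5]{CvetkovicLie2025} and, for a recent instance, \citet[Theorem 4.3]{Duong2026}.

\medskip
$\bullet$ The shortest route is that of \citet[equation (3) and Section 3.4]{Christen2018}, written for known $\sigma$ and constant $K$; see also \citet{Capistran2022}. It rests on the Gaussian density being globally Lipschitz in its mean, which one checks by bounding the gradient and applying the mean value theorem. Integration then gives, with the best Lipschitz constant,
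\begin{equation}\label{eq:lip}
\left|\frac{Z_h}{Z}-1\right|\le \frac{\kappa}{\sqrt e\,Z}\,\delta \qquad\text{if } \|D_h\|\le\delta\sigma .
\end{equation}
Finally $h$ is taken small enough to keep $Z_h$ away from zero, and the ratio is inverted.

\medskip
The ingredients of our proof are classical. The use of $R_h$ is taken from CCD. Completing the square in a power of a likelihood ratio is how the R\'enyi divergence between Gaussians is computed \citep{vanErven2014}. Jensen's inequality for powers of a density ratio underlies the evidence bounds of \citet{LiTurner2016} and \citet{Dieng2017}. The two steps together also give the Gaussian case of the Harnack inequality of \citet{Wang1997}. What we have not found in earlier work is their use for the solver problem, with an exponent of size $h^{-p}$ and of either sign.

\section{The Bayes factor of the exact and numerical models}\label{sec:bf}

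\subsection{Order of convergence}

Parts (i) and (ii) below are the two readings of (\ref{eq:ccd}).

\begin{prop}\label{prop:main}
Let Assumption~\ref{assum} hold.
\begin{enumerate}
\item[(i)] Whenever $h^p\le c$,
$$
\left|\log\frac{P_\bY(\by)}{P^h_\bY(\by)}\right|\le\frac{h^p}{c}\,\log\frac{M}{P_\bY(\by)} .
$$
In particular $P_\bY(\by)/P^h_\bY(\by)=1+O(h^p)$.
\item[(ii)] If the solver error has a leading term (\ref{eq:lead}) and $f$ is differentiable at the points $X_\theta(t_i)$, then
$$
\frac{P_\bY(\by)}{P^h_\bY(\by)}=1+B(\by)h^p+o(h^p), \qquad
B(\by)=-E\left[\frac{\langle r,w\rangle}{\sigma^2}\,\Big|\,\by\right],
$$
where $w_i=\nabla f(X_\theta(t_i))\cdot v_i(\theta)$. The constant $B(\by)$ is finite.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Completing the square gives, for every real $q$,
\begin{equation}\label{eq:square}
LR_h^q=\kappa\exp\left\{\frac{q(q-1)\|D_h\|^2-\|r-qD_h\|^2}{2\sigma^2}\right\}.
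\end{equation}
Take $q=\pm ch^{-p}$. Since $|q|\ge1$, we have $q(q-1)\le2q^2$, and so $LR_h^q\le G$. The function $x\mapsto x^q$ is convex on $(0,\infty)$, so by Jensen's inequality
\begin{equation}\label{eq:jensen}
\left(\frac{Z_h}{Z}\right)^q=E[R_h\,|\,\by]^q\le E[R_h^q\,|\,\by]=\frac1Z\int LR_h^q\,d\pi .
\end{equation}
The right side is at most $M/Z$. Taking logarithms, for both signs of $q$, proves (i).

\medskip
(ii) For the same two values of $q$, Bernoulli's inequality gives $q(R_h-1)\le R_h^q$. Multiplying by $L$, we obtain
\begin{equation}\label{eq:dom}
h^{-p}|L_h-L|\le G/c .
\end{equation}
For each $\phi$, the chain rule gives $h^{-p}(L_h-L)\to L\langle r,w\rangle/\sigma^2$. By dominated convergence this limit is integrable and $h^{-p}(Z-Z_h)\to B(\by)Z$. Dividing by $Z_h$, which tends to $Z$, proves (ii).
\end{proof}

\subsection{Posterior expectations and a bound for a fixed step size}

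CCD deduce from their result that posterior expectations converge at the same rate. Here this follows from (\ref{eq:dom}).

\begin{coro}\label{cor:mean}
Let Assumption~\ref{assum} hold and let $\int|g|G\,d\pi<\infty$. Then the posterior means $\hat g$ and $\hat g^h$ of $g$ under $(\M)$ and $(\M_h)$ satisfy $\hat g^h-\hat g=O(h^p)$.
\end{coro}

\begin{proof}
Since $\int(g-\hat g)L\,d\pi=0$, for $h^p\le c$ we have
$$
|\hat g^h-\hat g|=\frac1{Z_h}\left|\int(g-\hat g)(L_h-L)\,d\pi\right|\le\frac{h^p}{cZ_h}\int|g-\hat g|\,G\,d\pi ,
$$
and $Z_h\to Z>0$.
\end{proof}

When $r$, $K$ and $1/\sigma$ are bounded, so is $G/L$, and the condition on $g$ only says that $\hat g$ exists. Next, a better choice of the exponent $q$ gives a bound with no unspecified constant.

\begin{coro}\label{cor:sharp}
Fix $h$ and $\delta>0$. Suppose that $\|D_h\|\le\delta\sigma$ for $\pi$-almost every $\phi$ and that $\bar\kappa=\int\kappa\,d\pi<\infty$. Then
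\begin{equation}\label{eq:sharp}
\left|\log\frac{Z}{Z_h}\right|\le a\delta+\frac{\delta^2}{2}, \qquad a=\sqrt{2\log(\bar\kappa/Z)} .
\end{equation}
The bound also holds with $Z_h$ in place of $Z$ in the definition of $a$.
\end{coro}

\begin{proof}
Let $b>a$, and let $q$ be $-b/\delta$ or $1+b/\delta$. In both cases $x\mapsto x^q$ is convex, $|q|\ge b/\delta$ and $q(q-1)\delta^2=b(b+\delta)$. Thus (\ref{eq:square}) and (\ref{eq:jensen}) give
$$
q\log\frac{Z_h}{Z}\le\frac{a^2+b(b+\delta)}{2}\le b^2+\frac{b\delta}{2}.
$$
Choose the $q$ that makes the left side nonnegative, divide by $|q|$ and let $b\downarrow a$. The last claim follows by exchanging the two models.
\end{proof}

Some comments on these results follow.

\medskip
$\bullet$ Equality can hold in (\ref{eq:sharp}); see Section~\ref{sec:ex2}. The same square root of a logarithm appears in the bound of \citet{JiangZhang2009} for the score of a Gaussian mixture. Their bound corresponds to an infinitesimal error $D_h$ that does not depend on $\theta$.

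\medskip
$\bullet$ The version of (\ref{eq:sharp}) with $Z_h$ does not involve the exact marginal likelihood. Given an error bound $\delta$, the numerical marginal likelihood at a single step size brackets $P_\bY(\by)$.

\medskip
$\bullet$ Nothing covered by the Lipschitz route is lost. If $0<\|D_h\|\le\sigma$, the derivation of (\ref{eq:dom}) with $q=\pm\sigma/\|D_h\|$ gives $|L_h-L|\le e\kappa\|D_h\|/\sigma$. In the other cases this bound is trivial. Using it in place of (\ref{eq:dom}) shows that the rate $1+O(h^p)$ and part (ii) remain valid when $M<\infty$ is weakened to $\int\kappa(1+K/\sigma)\,d\pi<\infty$.

\section{Examples}\label{sec:examples}

The first two examples justify our reading of (\ref{eq:ccd}). In both, $t_0=0$, $\sigma=1$, there is a single observation $y_1=0$ at $t_1=1$, and $h=1/N$ for an integer $N$.

\subsection{Some uniformity is needed}\label{sec:ex1}

Let $\theta$ be uniform on $[0,1]$, and consider in $\R^2$ the system
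$$
\frac{dX}{dt}=(1-2t,\ \theta), \qquad X(0)=(0,0).
$$
The error of Euler's method at a grid point $t$ is $(th,0)$, whatever $\theta$ is. In particular $X_\theta(1)=(0,\theta)$ and $X^h_\theta(1)=(h,\theta)$. Take
$$
f(x_1,x_2)=\frac{x_1^2x_2^2}{x_1^2+x_2^{20}}, \qquad f(0,0)=0 .
$$
This function is smooth away from the origin, and it is differentiable at the origin because $0\le f\le x_2^2$. We have $f(0,\theta)=0$, while $f(h,\theta)\ge\theta^2/2$ for $\theta\le h^{1/10}$. Using $1-e^{-s}\ge s/2$ on $[0,1]$,
$$
1-\frac{Z_h}{Z}=\int_0^1\left(1-e^{-f(h,\theta)^2/2}\right)d\theta
\ge\int_0^{h^{1/10}}\frac{\theta^4}{16}\,d\theta=\frac{\sqrt h}{80}.
$$
The solver has order $1$ and $f$ is differentiable, yet the Bayes factor is not $1+O(h)$. Any proof of (\ref{eq:ccd}) must therefore use something beyond these two hypotheses, such as the second half of Assumption~\ref{assum}.

\subsection{A solver error with no leading term}\label{sec:ex2}

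Let $dX/dt=|4t-2|$, $X(0)=0$ and $f(x)=x$. Then $X(1)=1$, and the prior on $\theta$ plays no role. Heun's second order Runge--Kutta method reduces here to the trapezoidal rule. For even $N$ it is exact. For odd $N$ it is exact on every step but the middle one, where it adds $2h^2$ instead of $h^2$. So Assumption~\ref{assum} holds with $p=2$ and $K=1$, and
$$
\log\frac{Z}{Z_h}=
\begin{cases}
0 & N \text{ even},\\
h^2+h^4/2 & N \text{ odd}.
\end{cases}
$$
The Bayes factor is $1+O(h^2)$, but no constant $B$ makes it $1+Bh^2+o(h^2)$. Hence (\ref{eq:lead}) cannot be omitted from part (ii). For odd $N$ this example also gives equality in (\ref{eq:sharp}), with $a=1$ and $\delta=h^2$.

\subsection{Size of the constants for logistic growth}

CCD report exact marginal likelihoods for two logistic growth data sets, each with $n=26$ and known $\sigma$. Table~\ref{tab} uses their values to compare the coefficients of $\delta$ in (\ref{eq:lip}) and (\ref{eq:sharp}). It compares constants only, and we have not computed $\delta$ for their solvers. With marginal likelihoods of this size, $\delta=10^{-3}$ puts the Bayes factor within $1\%$ of $1$ by (\ref{eq:sharp}), whereas the right side of (\ref{eq:lip}) exceeds $10^4$.

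\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
$\sigma$ & $P_\bY(\by)$ & $\log(\kappa/Z)$ & $\kappa/(\sqrt e\,Z)$ in (\ref{eq:lip}) & $a$ in (\ref{eq:sharp})\\
\hline
$1$ & $1.854\cdot10^{-18}$ & $16.94$ & $1.4\cdot10^{7}$ & $5.82$\\
$30$ & $1.638\cdot10^{-60}$ & $25.34$ & $6.1\cdot10^{10}$ & $7.12$\\
\hline
\end{tabular}
\caption{\label{tab}Coefficient of $\delta$ in the Lipschitz bound and in Corollary~\ref{cor:sharp}.}
\end{table}

\section{Discussion}\label{sec:discussion}

The order of convergence of the Bayes factor follows from the identity (\ref{eq:square}) and the inequality (\ref{eq:jensen}). Compared with the original proof, there are no remainders to control. The Lipschitz argument was already short, so the gain over it lies in the steps removed more than in length: the gradient bound, the mean value theorem and the final inversion all disappear. The same few lines allow an unknown noise level, and their constant depends on the marginal likelihood only through its logarithm.

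Part (ii) identifies $B(\by)$ as a posterior mean. For smooth problems it justifies the regression of $P^h_\bY(\by)$ on $h^p$ by which CCD estimate the exact marginal likelihood, something an $O(h^p)$ bound alone does not do.

No structure of $\Theta$ was used. Vector valued observations are handled by stacking their coordinates, and noise with a known correlation matrix by a linear change of variables in the data. The argument does rely on Gaussian noise, through (\ref{eq:square}). For another error distribution it applies whenever $LR_h^q$, with $q=\pm ch^{-p}$, has an integrable bound independent of $h$.

\end{document}
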